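# Optimality Guarantees for Local Graph-Cut Moves: A Dichotomy for Pairwise Smoothness Energies

Claude

*Autonomous unpublished manuscript*

## Abstract

Infinity constraints destroy the optimality guarantee of expansion, and new moves have restored it for particular energies. We determine when this is possible. We consider any finite family of nonnegative pairwise potentials on $k$ labels that vanish on equal labels, with arbitrary nonnegative unary terms, on arbitrary graphs. We allow any algorithm that keeps a finite state at each pixel and applies finitely many kinds of local graph-cut moves, any number of times. We prove that such an algorithm with a constant-factor guarantee exists if and only if the potentials avoid two obstructions, which can be detected in polynomial time. In the positive case a *single* cut with $2^k$ nodes per pixel suffices. The negative case needs no complexity assumption. As a consequence, we obtain a four-label family with infinity constraints that LP rounding approximates within an expected factor of 14, while no algorithm in this class achieves any constant factor.

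## 1 Introduction

Graph cuts are a standard tool for multilabel energy minimization. It is well understood which energies they minimize exactly [13, 14]. It is much less clear which energies they minimize *approximately*. Expansion has a constant-factor guarantee for metric potentials [2], but ordering, exclusion and shape priors put infinite and zero entries into the potentials, and the guarantee is lost.

The usual response is to design a new move. Examples are order-preserving moves [18], path moves [11] and the double expansion of Gorelick, Li and Veksler [8]. Double expansion recovers a guarantee for objects that must be separated by background, but that guarantee omits the shape terms. This raises a general question: for which potentials does *some* graph-cut algorithm have a guarantee?

We answer it for pairwise potentials that vanish on equal labels, and for algorithms built from local moves with a finite state per pixel. There are exactly two obstructions. If neither is present, one cut gives a constant factor. If either is present, no sequence of moves does. Our guarantees are worst-case over all graphs and all nonnegative unary terms. The factor is exponential in the number of labels, so the result is a classification rather than a practical solver.

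Also related is work on constraint satisfaction. Dalmau, Krokhin and Manokaran [4] characterize finite LP integrality gaps. Hard constraints with unary costs are studied in [5, 9, 15]. These results concern LP or general polynomial-time algorithms, and do not say what graph cuts can do. Kumar and Dokania [16] match a large class of LP roundings by moves for finite semi-metrics. We show that with infinity constraints, LP is strictly stronger than our class of algorithms.

Several ingredients are borrowed. The two obstructions come from list homomorphisms to a single digraph [7, 10]. Our encoding by subsets comes from caterpillar duality [3], which is known to give constant-factor approximations [17]. The main new steps are a proof that excluding the obstructions implies this duality (Theorem 3.2), and a lower bound against all local finite-state graph-cut algorithms.

## 2 Energy

Let $\mathcal P$ be a finite set of pixels, $\mathcal N$ any list of ordered pairs of pixels, and $\mathcal L$ a set of $k$ labels. Fix a finite family $\Gamma$ of potentials $V:\mathcal L^2\to[0,\infty]$ with $V(a,a)=0$ for all $a$. An *energy over* $\Gamma$ is

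$$f(\mathbf x)=\sum_{p\in\mathcal P}u_p(x_p)+\sum_{(p,q)\in\mathcal N}w_{pq}V_{pq}(x_p,x_q), \tag{1}$$

where $u_p:\mathcal L\to[0,\infty]$, $0\le w_{pq}<\infty$ and $V_{pq}\in\Gamma$. An infinite entry remains infinite when its weight is zero. Infinite unary costs restrict a pixel to a *list* of labels.

Let $\kappa\ge1$ be the largest ratio between two finite positive values of the same potential, with $\kappa=1$ if there are no such values.

### 2.1 Relations

Each potential defines two relations,

$$Z(V)=\{(a,b):V(a,b)=0\},\qquad F(V)=\{(a,b):V(a,b)<\infty\}.$$

Let $\mathcal R$ consist of these relations and their transposes. Every $R\in\mathcal R$ is reflexive.

An operation on labels *preserves* $R$ if applying it coordinatewise to pairs in $R$ gives a pair in $R$. A *conservative majority* is a ternary operation that always returns one of its arguments, and returns $a$ whenever two arguments equal $a$.

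### 2.2 Invertible Pairs

For $R\in\mathcal R$, write

$$(a,b)\to_R(a',b')\quad\text{if}\quad (a,a')\in R,\ \ (b,b')\in R,\ \ (a,b')\notin R.$$

For two pixels with lists $\{a,b\}$ and $\{a',b'\}$, label $a$ then forces $a'$, while $(b,b')$ remains allowed. Labels $a\ne b$ form an *invertible pair* if one sequence of such steps leads from $(a,b)$ to $(b,a)$ and another leads back. Different steps may use different relations.

### 2.3 Permutable Triples

Write $(a,b,c)\to_R(a',b',c')$ if both $(a,b)\to_R(a',b')$ and $(a,c)\to_R(a',c')$. Label $a$ is *separable* from $b,c$ if zero or more such steps lead from $(a,b,c)$ to a triple $(s,t,t)$ with $s\neq t$. Three distinct labels form a *permutable triple* if each is separable from the other two.

Both obstructions can be detected by reachability in digraphs with $k^2$ and $k^3$ vertices.

## 3 Optimization

**Optimization with Local Moves:** A *cut algorithm* for $\Gamma$ has a finite set of states and a finite set of moves. All pixels start in the same state. A move works as follows.

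1. It gives each pixel a vector $z_p\in\{0,1\}^d$, where $d$ depends only on the move.
2. It replaces each term of (1) by a submodular function of the vectors of its one or two pixels, with values in $\mathbb R\cup\{\infty\}$. The replacement may depend in any way on the term, its weight, and the states and unary terms of these pixels, but on nothing else.
3. It finds the least minimizer of the sum. For a graph cut, this is the set of nodes reachable from the source after max-flow.
4. Each pixel updates its state as a function of its old state, $u_p$ and $z_p$. If the sum is identically infinite, nothing changes.

The next move and the stopping time may be chosen by any rule, which may be random and may inspect the whole energy. At the end, each pixel outputs a label determined by its state and $u_p$. The algorithm has *guarantee* $\rho$ if it always returns $\mathbf x$ with $f(\mathbf x)\le\rho\min f$, for every energy over $\Gamma$ with a finite minimum.

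A state can hold several labels, moves need not decrease the energy, and auxiliary nodes can be minimized out. With ties broken as in step 3, the definition therefore covers expansion, swap, range and path moves, double expansion, their truncated versions, and hierarchical fusion of their results. It excludes algorithms that store real-valued messages at pixels, or that receive pixel-specific proposals from outside.

Our main result is the following.

**Theorem 3.1** *Let $\Gamma$ be a finite family of potentials $\mathcal L^2\to[0,\infty]$ that vanish on equal labels. The following are equivalent.*

*(a) Some cut algorithm for $\Gamma$ has a finite guarantee.*

*(b) A cut algorithm that computes one minimum cut, with $2^k$ nodes per pixel, has guarantee $2^k\kappa$.*

*(c) $\Gamma$ has no invertible pair and no permutable triple.*

*(d) There are a linear order on $\mathcal L$ and a conservative majority $\operatorname{maj}$ such that $\min$ and $\operatorname{maj}$ preserve every relation in $\mathcal R$.*

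Clearly (b) implies (a). Supplement A shows that (c) implies (d), and Supplement C shows that (a) implies (c). We now derive (b) from (d).

**Optimization with a Single Cut:** A cut can detect conflicts that propagate along a walk. The key fact is that under (d) there are no other conflicts.

A *list problem* has pixels with lists $\Lambda_p\subseteq\mathcal L$ and constraints $(x_p,x_q)\in R$, where $R\in\mathcal R$. Loops and parallel constraints are allowed. A *walk* is a sequence $p_0,R_1,p_1,\dots,R_d,p_d$ of consecutive constraints, with $d\geq0$. A constraint traversed backwards is transposed.

A *labeling of the walk* is a sequence $a_i\in\Lambda_{p_i}$ with $(a_{i-1},a_i)\in R_i$. Different visits to one pixel may receive different labels.

**Theorem 3.2** *Assume (d). If every walk in a finite list problem has a labeling, then the problem has a solution.*

The proof is in Supplement B.

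Give each pixel one node for every subset of $\mathcal L$. A cut then assigns to the pixel a family $\mathcal H$ of subsets. We force $\mathcal L\in\mathcal H$ and $\emptyset\notin\mathcal H$, and call such families *admissible*. Label $a$ is encoded by $\mathcal H^a=\{U:a\in U\}$.

Let $R(U)$ be the set of labels $b$ with $(a,b)\in R$ for some $a\in U$. Define

$$\begin{aligned}
P_\Lambda(\mathcal H)&=|\{U\in\mathcal H:U\cap\Lambda\notin\mathcal H\}|,\\
P_R(\mathcal H,\mathcal H')&=|\{U\in\mathcal H:R(U)\notin\mathcal H'\}|+|\{U\in\mathcal H':R^T(U)\notin\mathcal H\}|.
\end{aligned}$$

Both are sums of directed cut terms. On encoded labels both are at most $2^k$. Moreover, $P_\Lambda(\mathcal H^a)=0$ if $a\in\Lambda$, and $P_R(\mathcal H^a,\mathcal H^b)=0$ if $(a,b)\in R$.

To decode a cut, consider the list problem whose pixels are all admissible families. The list of $\mathcal H$ is the intersection of all $\Lambda$ with $P_\Lambda(\mathcal H)=0$. This intersection has zero penalty as well. Join $\mathcal H$ to $\mathcal H'$ by $R$ whenever $P_R(\mathcal H,\mathcal H')=0$.

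By induction along a walk, the set of possible last labels belongs to the last family, so it is nonempty. Theorem 3.2 therefore gives a solution $g$, which depends only on $\Gamma$. It satisfies

$$g(\mathcal H)\notin\Lambda\ \Rightarrow\ P_\Lambda(\mathcal H)\ge1,\qquad (g(\mathcal H),g(\mathcal H'))\notin R\ \Rightarrow\ P_R(\mathcal H,\mathcal H')\ge1. \tag{2}$$

We now define the cut energy $\tilde f$. If $v_0<\dots<v_r$ are the values of $u_p$, then

$$u_p(a)=v_0+\sum_{j=1}^r(v_j-v_{j-1})\,[a\notin\Lambda_j],\qquad \Lambda_j=\{a:u_p(a)<v_j\}.$$

Replace each indicator by $P_{\Lambda_j}$. Replace each pairwise term $wV$ by $w\bar V P_{Z(V)}+\infty\cdot P_{F(V)}$, where $\bar V$ is the largest finite value of $V$. An infinite coefficient stands for arcs of infinite capacity.

Let $(\mathcal H_p)$ be a minimum cut, let $x_p=g(\mathcal H_p)$, and let $\mathbf x^*$ minimize $f$. Comparing term by term,

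$$f(\mathbf x)\ \le\ \tilde f\big((\mathcal H_p)_p\big)\ \le\ \tilde f\big((\mathcal H^{x_p^*})_p\big)\ \le\ 2^k\kappa\, f(\mathbf x^*).$$

The first inequality follows from (2). This proves (b).

## 4 Applications

We first consider constraints on which labels may touch. The boundary term of [8] is the case where the graph $H$ below is a star.

**Corollary 4.1** *Let $\Gamma$ consist of one symmetric potential with $V(a,a)=0$ and $V(a,b)>0$ for $a\ne b$. Let $H$ join the labels with $V(a,b)<\infty$. If $H$ is an interval graph, one cut has guarantee $2^k\kappa$. Otherwise no polynomial-time algorithm has a finite guarantee, unless P = NP.*

*Proof.* If $H$ is not an interval graph, deciding whether $\min f<\infty$ is the list homomorphism problem for the reflexive graph $H$. This is NP-complete [6].

Otherwise represent each label $a$ by an interval $[l(a),r(a)]$, and order the labels by $l$. Then $\min$ preserves intersection of intervals. Among any three labels, some label has $l$ at most the median left endpoint and $r$ at least the median right endpoint. Let $\operatorname{maj}$ return such a label, choosing the repeated one if there is one. If $l(a_i)\le r(b_i)$ for $i=1,2,3$, the same inequality holds for the medians, and hence for the selected labels. Both operations also preserve equality, so (d) holds. ∎

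Next we add the shape priors of [8]. The labels are the background $0$ and the objects $1,\dots,m$, with $m\ge2$. The boundary potential is $0$ on equal labels, $1$ between an object and the background, and $\infty$ between different objects. A star or compact prior on object $i$ penalizes violations of $x_p=i\Rightarrow x_q=i$. A symmetry prior penalizes violations of $x_p=i\Leftrightarrow x_q=i$. The penalty may be finite or infinite.

**Corollary 4.2** *For these potentials, placed on arbitrary pixel pairs with arbitrary weights, a cut algorithm with a finite guarantee exists if and only if at most two objects have a shape prior.*

*Proof.* Suppose objects $i,j,l$ have priors. The prior on $i$ gives the step $(i,j,l)\to(i,j,j)$. By symmetry the triple is permutable.

Conversely, suppose only objects $1$ and $m$ have priors. Use the order $1<0<2<\dots<m$. On three distinct labels, let $\operatorname{maj}$ return $0$ if it is present and the median otherwise. These are the operations of Corollary 4.1, with object $i$ represented by the point $i$ and the background by $[1,m]$.

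The value of $\operatorname{maj}$ is $1$, or $m$, exactly when at least two arguments have that value. The minimum is $1$ exactly when some argument is $1$, and is $m$ exactly when both are. Thus the shape relations are preserved too, and (d) holds. ∎

So with three or more shape priors, a guarantee for double expansion, or for any other cut algorithm, would have to use the geometry or the weights of the shape terms.

Finally we compare cuts with the standard LP relaxation. Take three ordered layers $1,2,3$ and a further label $0$. Let $\Gamma$ consist of the Potts potential and two hard constraints, with cost $0$ on the following relations and $\infty$ elsewhere:

$$R_1=\{(0,0)\}\cup\{(a,b):1\le a\le b\le3\},\qquad R_2=\mathcal L^2\setminus\{(0,2),(2,0)\}.$$

**Theorem 4.3** *For this $\Gamma$, randomized rounding of the LP relaxation gives expected energy at most $14\min f$. No cut algorithm has a finite guarantee.*

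The second claim follows from Theorem 3.1, because the steps

$$(3,1,2)\to_{R_1}(3,2,2),\qquad (1,2,3)\to_{R_1^T}(1,2,2),\qquad (2,1,3)\to_{R_2}(2,0,0)$$

show that $\{1,2,3\}$ is permutable. The rounding is in Supplement D.

## 5 Conclusions

For pairwise potentials that vanish on equal labels, two obstructions decide whether local finite-state graph-cut algorithms have a constant-factor guarantee on arbitrary graphs. Iteration can improve the constant, but does not enlarge the class of families that have one. LP rounding does enlarge it. It remains open whether the factor and the graph size can always be made polynomial in $k$, and how the classification changes on planar grids or with higher-order terms.

## References

[1] B. Aspvall, M. Plass, and R. Tarjan. A linear-time algorithm for testing the truth of certain quantified Boolean formulas. *Information Processing Letters*, 1979.

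[2] Y. Boykov, O. Veksler, and R. Zabih. Fast approximate energy minimization via graph cuts. *IEEE TPAMI*, 2001.

[3] C. Carvalho, V. Dalmau, and A. Krokhin. Caterpillar duality for constraint satisfaction problems. In *LICS*, 2008.

[4] V. Dalmau, A. Krokhin, and R. Manokaran. Towards a characterization of constant-factor approximable finite-valued CSPs. arXiv:1610.01019.

[5] I. DeHaan, N. Huang, and E. Lee. On the constant-factor approximability of minimum cost constraint satisfaction problems. arXiv:2507.08693.

[6] T. Feder and P. Hell. List homomorphisms to reflexive graphs. *Journal of Combinatorial Theory B*, 1998.

[7] T. Feder, P. Hell, J. Huang, and A. Rafiey. Interval graphs, adjusted interval digraphs, and reflexive list homomorphisms. *Discrete Applied Mathematics*, 2012.

[8] L. Gorelick, Z. Li, and O. Veksler. Double expansion for multilabel segmentation with shape prior.

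[9] P. Hell, M. Mastrolilli, M. Nevisi, and A. Rafiey. Approximation of minimum cost homomorphisms. In *ESA*, 2012.

[10] P. Hell and A. Rafiey. The dichotomy of list homomorphisms for digraphs. In *SODA*, 2011.

[11] H. Isack, O. Veksler, I. Oguz, M. Sonka, and Y. Boykov. Efficient optimization for hierarchically-structured interacting segments (HINTS). In *CVPR*, 2017.

[12] S. Khot, G. Kindler, E. Mossel, and R. O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM Journal on Computing*, 2007.

[13] V. Kolmogorov and R. Zabih. What energy functions can be minimized via graph cuts? *IEEE TPAMI*, 2004.

[14] V. Kolmogorov and S. Živný. The complexity of conservative valued CSPs. *Journal of the ACM*, 2013.

[15] M. Kozik and S. Živný. Constant-factor approximation of MinCostCSP with a conservative majority polymorphism. arXiv:2607.10667.

[16] M. P. Kumar and P. K. Dokania. Rounding-based moves for semi-metric labeling. *JMLR*, 2016.

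[17] G. Kun, R. O'Donnell, S. Tamaki, Y. Yoshida, and Y. Zhou. Linear programming, width-1 CSPs, and robust satisfaction. In *ITCS*, 2012.

[18] X. Liu, O. Veksler, and J. Samarabandu. Order-preserving moves for graph-cut-based optimization. *IEEE TPAMI*, 2010.

# Supplementary Material

## A From the Obstructions to the Two Operations

The first lemma extends a theorem of [7] from one reflexive relation to a family. The second adapts the construction of [10].

**Lemma A.1** *If there is no invertible pair, then $\min$ preserves every relation in $\mathcal R$ for some linear order.*

*Proof.* Regard $(a,b)$, for $a\neq b$, as a Boolean literal with negation $(b,a)$, and regard steps as implications. We have $(a,b)\to_R(a',b')$ exactly when $(b',a')\to_{R^T}(b,a)$, so this is the implication graph of a 2-SAT formula. No literal is strongly connected to its negation, so the formula is satisfiable [1]. Writing $a\prec b$ for the true literals gives a tournament on $\mathcal L$.

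Let $\tau(a,b)=\{R\in\mathcal R:(a,b)\in R\}$. Then

$$z\prec y\ \text{ and }\ y\prec w\quad\Rightarrow\quad\tau(z,w)\subseteq\tau(z,y). \tag{3}$$

Indeed, if $(z,w)\in R$ and $(z,y)\notin R$, then $(y,w)\to_{R^T}(y,z)$. This would give $y\prec z$.

We now make the tournament transitive while keeping (3). Note that $|\tau(a,b)|=|\tau(b,a)|$. On a cycle $x\prec y\prec z\prec x$, condition (3) gives

$$|\tau(x,z)|\le|\tau(x,y)|\le|\tau(y,z)|\le|\tau(x,z)|.$$

Hence $\tau(x,y)=\tau(x,z)$ on every such cycle.

Choose a pivot $c$, and let $A=\{a:a\prec c\}$ and $B=\{b:c\prec b\}$. Reverse all arcs from $B$ to $A$. Consider a path $z,y,w$ in the new tournament that uses a reversed arc.

- If the first arc was reversed, then $z\in A$ and $y,w\in B$. The old path $z,c,w$ and the old cycle $z,c,y$ give $\tau(z,w)\subseteq\tau(z,c)=\tau(z,y)$.
- If the second arc was reversed, then $z,y\in A$ and $w\in B$. The old paths $z,c,w$ and $z,y,c$ give $\tau(z,w)\subseteq\tau(z,c)\subseteq\tau(z,y)$.

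Thus (3) still holds, and $c$ now lies on no cycle. Later pivots reverse only arcs on cycles, and these lie within $A$ or within $B$. After pivoting at every label we obtain a linear order satisfying (3).

Finally, let $(a,a'),(b,b')\in R$. Up to symmetry, the only nontrivial case is $a<b$ and $b'<a'$, where we need $(a,b')\in R$. If $a=b'$, use reflexivity. If $a<b'$, apply (3) to $a<b'<a'$. If $b'<a$, apply (3) to $b'<a<b$ and the relation $R^T$. ∎

**Lemma A.2** *If there is no permutable triple, then some conservative majority preserves every relation in $\mathcal R$.*

*Proof.* Let $\operatorname{maj}(a_1,a_2,a_3)$ be the first argument that is not separable from the other two. For distinct arguments it exists by assumption. A repeated argument is never separable, and $a$ is separable from $b,b$ when $a\ne b$. So this is a conservative majority.

Let $(a_1,b_1),(a_2,b_2),(a_3,b_3)\in R$. Suppose positions $i$ and $j$ are selected on the two sides, and $(a_i,b_j)\notin R$. Then $i\ne j$. Let $l$ be the third position.

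If $(a_l,b_j)\in R$, the step $(a_i,a_j,a_l)\to_R(b_i,b_j,b_j)$ makes $a_i$ separable. If $(a_i,b_l)\in R$, the step $(b_j,b_i,b_l)\to_{R^T}(a_j,a_i,a_i)$ makes $b_j$ separable. So neither pair is in $R$, and therefore

$$(a_i,a_j,a_l)\to_R(b_i,b_j,b_l),\qquad (b_j,b_i,b_l)\to_{R^T}(a_j,a_i,a_l).$$

The first step shows that $b_i$ is not separable, so $j\le i$. The second shows that $a_j$ is not separable, so $i\le j$. This is a contradiction. ∎

## B Proof of Theorem 3.2

For a walk $W$, let $[W]$ be the set of pairs formed by the first and last labels of its labelings. Let

$$N(W,t)=\{a:(a,t)\in[W]\},\qquad D(W)=\bigcup_tN(W,t).$$

Applying $\min$ or $\operatorname{maj}$ position by position to labelings gives a labeling, since both operations return one of their arguments.

We will label the pixels in order of list size. First we add pixels with short lists, which will keep the others away from dead ends.

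**Adding Probes:** Let $W$ be a walk from $p$ with $D(W)\ne\Lambda_p$. For $a\in D(W)$, let $t(a)$ be the least label with $(a,t(a))\in[W]$. A *probe* for $W$ is a fresh path attached to $p$. It copies the relations and lists of $W$, except that its last list is

$$\Lambda'=\{t(a):a\in D(W)\}.$$

Note that $|\Lambda'|<|\Lambda_p|$.

Every nonempty $N(W,t)$ is contained in $N(W,t^*)$ for some $t^*\in\Lambda'$. To see this, take $a=\max N(W,t)$ and $t^*=t(a)$. For $b\in N(W,t)$, the minimum of $(b,t)$ and $(a,t^*)$ is $(b,t^*)$.

After adding a probe, every walk still has a labeling. By extending the walk, we may assume that it starts and ends outside the probe. Replace each excursion into the probe, of maximum depth $j$, by the first $j$ steps of $W$ followed by their reverse. The resulting walk lies in the old problem and has a labeling.

On each replaced part, this gives two labelings $y,y'$ of the first $j$ steps of $W$ with the same last label. If $j$ is the full length of $W$, the previous observation lets us move this last label into $\Lambda'$ without changing the first labels. Now label the excursion according to $y$ until it first reaches depth $j$, and according to $y'$ afterwards.

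There are countably many walks at every stage. We can therefore add probes one at a time so that every walk with $D(W)\ne\Lambda_p$, including those through earlier probes, eventually receives one. In the resulting countable problem, every walk has a labeling.

**Induction on List Size:** For $n=0,\dots,k$, we choose labels $g(p)\in\Lambda_p$ for all pixels with $|\Lambda_p|\le n$, so that

$$(g(p),g(q))\in[W]\quad\text{for every walk } W \text{ between two such pixels.} \tag{4}$$

The walk may pass through any pixels. The case $n=0$ is vacuous. The case $n=k$, applied to walks of length one, proves the theorem.

Assume (4) for $n-1$. Call the pixels already labeled *old*, and those with $|\Lambda_p|=n$ *new*. For a new pixel $p$, let $\mathcal F_p$ be the family of sets $N(W,g(q))$, indexed by the walks $W$ from $p$ to old pixels $q$. The *length* of a member is the length of its walk. Any two members intersect, including a member with itself, by (4) applied to $W^{-1}W'$.

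For a walk $W$ from $p$, let $A(W)=D(W^-)$, where $W^-$ omits the last step. If $W$ has length zero, let $A(W)=\Lambda_p$. We use two facts.

**(F1)** If $D(W)\ne\Lambda_p$, then $D(W)$ contains a member of $\mathcal F_p$ of the same length as $W$. This member is supplied by the probe for $W$, whose last pixel is old.

**(F2)** If two arguments of $\operatorname{maj}$ lie in $N(W,t)$ and the third lies in $A(W)$, then the result lies in $N(W,t)$.

For length zero, (F2) is the majority rule. Otherwise, extend the third labeling by repeating its last label. This satisfies the last relation by reflexivity, although it may violate the last list. Apply $\operatorname{maj}$ position by position. The last label becomes $t$, so the result is a labeling of $W$.

**Lemma B.1** *Let $\mathcal F\supseteq\mathcal F_p$ be a family of nonempty, pairwise intersecting sets of the form $N(W,t)$, with $W$ starting at $p$. Then some label of $\Lambda_p$ lies in all of them.*

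*Proof.* Call a nonempty set $C\subseteq\Lambda_p$ *good* if:

- it meets every member of $\mathcal F$; and
- $\operatorname{maj}$ returns a label of $C$ whenever two arguments lie in $C$ and the third lies in $\Lambda_p$.

The set $\Lambda_p$ is good. Let $C$ be a minimal good set. We prove $C\subseteq N$ for every member $N=N(W,t)$, by induction on its length.

By (F1), $A(W)$ either equals $\Lambda_p$ or contains a shorter member. Hence $C\subseteq A(W)$. By minimality, it suffices to show that the nonempty set $C'=C\cap N$ is good.

Suppose two arguments of $\operatorname{maj}$ lie in $C'$ and the third lies in $\Lambda_p$. The result lies in $C$. If the third argument lies in $C$, the result also lies in $N$ by (F2). If it does not, the result must be one of the two arguments in $C'$. This proves the second condition.

We show that $C'$ meets every member $N'=N(W',t')$, by a second induction on length. By (F1) and this induction, there is a label $s\in C'\cap A(W')$. Choose $u\in C\cap N'$ and $v\in N\cap N'$. Then $\operatorname{maj}(s,u,v)$ lies:

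- in $C$, because $s,u\in C$;
- in $N$, because $s,v\in N$ and $u\in C\subseteq A(W)$;
- in $N'$, because $u,v\in N'$ and $s\in A(W')$.

Thus $C'$ is good, and $C'=C$. ∎

Let $G_p$ be the set of labels of $\Lambda_p$ that lie in all members of $\mathcal F_p$. It is nonempty by Lemma B.1. Set $g(p)=\min G_p$. Condition (4) holds by definition for walks between a new pixel and an old one.

Let $W$ run from a new pixel $p$ to a new pixel $q$. By (F1) at $q$, we have $g(q)\in D(W^{-1})$, so $N(W,g(q))$ is nonempty. This set meets each member $N(W',g(r))$ of $\mathcal F_p$, because $g(q)$ lies in the member $N(W^{-1}W',g(r))$ of $\mathcal F_q$.

Lemma B.1 now gives $a\in G_p$ with $(a,g(q))\in[W]$. Symmetrically, there is $b\in G_q$ with $(g(p),b)\in[W]$. The minimum of these two pairs is $(g(p),g(q))$. This proves (4) and the theorem. ∎

## C The Lower Bounds

We realize $F(V)$ by a term $V$ of weight $0$, and $Z(V)$ by a term $V$ of weight $1$. Transposes are realized by reversing the pair. A satisfied relation costs $0$. A violated one costs at least some $v>0$ that depends only on $\Gamma$.

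A sequence of steps defines a path of pixels. The list of each pixel consists of the entries of its pair or triple, and consecutive pixels are joined by the relation of the step.

**Invertible Pair:** The path for the sequence from $(a,b)$ to $(b,a)$ allows the end labels $(a,b)$ and $(b,a)$, and forbids $(a,a)$. The path for the sequence back allows the same two and forbids $(b,b)$. Join two pixels $p,q$ by both paths, each in both directions. Then $\min f=0$, and every labeling with $x_p=x_q$ has positive energy.

The instance has an automorphism that exchanges $p$ and $q$. The least minimizer of a move is unique, so the states remain invariant under this automorphism. Every cut algorithm therefore returns $x_p=x_q$, and has no finite guarantee.

If $\Gamma$ contains the Potts potential, the difficulty goes beyond tie-breaking. With large weights the two paths enforce $x_p\ne x_q$, and adding Potts terms encodes Min-UnCut. Under the Unique Games Conjecture, that problem has no polynomial-time constant-factor approximation [12].

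**Permutable Triple:** Let $a_1,a_2,a_3$ be permutable, and let the sequence that separates $a_j$ end at $(s_j,t_j,t_j)$. A *gadget* consists of the three corresponding paths, glued at a center with list $\{a_1,a_2,a_3\}$. Their other ends are its *terminals*. Terminal $j$ pays $1$ for $s_j$ and $0$ for $t_j$. The gadget has two properties.

- For each $j$, all lists and relations can be satisfied with $s_j$ at terminal $j$ and the zero-cost labels at the other two. Give the center the label $a_j$ and follow the three sequences.
- Every labeling that satisfies all lists and relations has $s_j$ at terminal $j$ for some $j$, since $a_j$ at the center forces it.

Fix $N\ge2$, and create terminals $(j,i)$ for $j\in\{1,2,3\}$ and $0\le i\le N$. For each triple $(i_1,i_2,i_3)$ with exactly one zero, attach $T$ copies of the gadget to the terminals $(1,i_1),(2,i_2),(3,i_3)$. Labeling each $(j,0)$ by $s_j$ and every other $(j,i)$ by $t_j$ shows that $\min f\le3$.

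The *role* of a pixel is its position in the gadget. An assignment is *uniform* if it depends only on the role.

**Lemma C.1** *For any cut algorithm and all sufficiently large $T$, every move takes uniform states to uniform states.*

*Proof.* Fix a move and uniform states. A *pattern* $\pi$ assigns a bit vector to each role. Let $\Phi(\pi)$ be the sum of the replacements for the three terminal unary terms. Let $E(\pi)$ be the sum of the replacements for all other terms of one gadget. Both functions are submodular and independent of $T$.

If no pattern makes $E+\Phi$ finite, the move changes nothing. Otherwise let $\mathcal A$ be the set of minimizers of $E$ among such patterns. It is closed under $\wedge$ and $\vee$, and hence under bitwise majority. Let $\pi^*$ be the least minimizer of $\Phi$ on $\mathcal A$.

For large $T$, every minimizer of the move has all its gadget patterns in $\mathcal A$. Indeed, in a minimizer the $T$ copies on one triple of terminals have the same value of $E$. If that value is not minimal, the excess grows linearly with $T$. The terminal unary terms can compensate only by an amount independent of $T$.

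Take any minimizer, and partition the terminals into the $N+1$ triples

$$(0,1,1),\quad(1,0,2),\quad(2,2,0),\quad\text{and}\quad(i,i,i)\ \text{ for }3\le i\le N.$$

The bits on each of these triples extend to a pattern in $\mathcal A$. The first three triples carry gadgets. For $(i,i,i)$, take the bitwise majority of the patterns on $(0,i,i)$, $(i,0,i)$ and $(i,i,0)$.

The terminal unary terms therefore sum to at least $(N+1)\Phi(\pi^*)$. The uniform assignment $\pi^*$ attains this bound, so it is a minimizer. It also follows that each of the $N+1$ patterns minimizes $\Phi$ on $\mathcal A$. Hence the bits of every terminal dominate the corresponding bits of $\pi^*$.

Now let $\pi$ be the pattern of any gadget. The pattern $\pi\wedge\pi^*$ lies in $\mathcal A$ and has the same terminal bits as $\pi^*$. It minimizes $\Phi$, so $\pi\ge\pi^*$. Thus the uniform assignment $\pi^*$ is the least minimizer, and the new states are uniform.

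There are finitely many moves and finitely many uniform state assignments, so one threshold for $T$ serves them all. ∎

The initial states are uniform, so the output is uniform after any sequence of moves. If it violates a list or a relation, its energy is at least $Tv$. Otherwise, for some $j$, all $N+1$ terminals of role $j$ pay $1$. For large $T$ the energy is therefore at least $N+1$, while $\min f\le3$. Since $N$ is arbitrary, there is no finite guarantee. This completes the proof of Theorem 3.1. ∎

## D The Rounding for Theorem 4.3

The LP assigns a distribution to each pixel. To each pair in $\mathcal N$ it assigns a joint distribution with these marginals. It minimizes the expected energy, so its value is at most $\min f$.

Draw $\theta$ uniformly from $[0,1]$ and $\lambda$ uniformly from $[1/3,2/3]$, independently and once for all pixels. Consider a pixel with distribution $\mu$, and let $M=1-\mu(0)$. If $M<\theta$, output $0$. Otherwise give the labels $1,2,3$ the scores

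$$\frac{\mu(1)}{\lambda},\qquad M-\theta,\qquad\frac{\mu(3)}{1-\lambda},$$

and output the label with the largest score. Ties for the largest score have probability zero. Below, $\mu$ and $\nu$ are the distributions at pixels $p$ and $q$.

**Hard Constraints:** If $(p,q)$ carries $R_1$, then $\mu(0)=\nu(0)$, $\nu(1)\le\mu(1)$ and $\nu(3)\ge\mu(3)$. So both pixels output $0$ or neither does. Also $x_p=3$ implies $x_q=3$, and $x_q=1$ implies $x_p=1$. Hence $R_1$ holds.

Output $2$ requires $\mu(1)+\mu(3)<M-\theta$, that is, $\theta<\mu(2)$. If the pair carries $R_2$, then $1-\nu(0)\ge\mu(2)>\theta$, so $q$ does not output $0$. By symmetry $R_2$ holds.

**Unary Terms:** Label $0$ has probability $\mu(0)$, and label $2$ has probability at most $\mu(2)$. A label $a\in\{1,3\}$ requires $0\le M-\theta\le3\mu(a)$, so it has probability at most $3\mu(a)$.

**Potts Terms:** Let $\delta$ be the LP probability that the two labels differ. Then $|\mu(a)-\nu(a)|\le\delta$ for all $a$. Let $K$ be the larger of the scores of $1$ and $3$. The output is $0$ when $\theta>M$, and $2$ when $\theta<M-K$. These thresholds differ between the two pixels by at most $\delta$ and $4\delta$. So $\theta$ separates the pixels with probability at most $5\delta$.

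Otherwise they can disagree only if one outputs $1$ and the other outputs $3$. Put $\sigma=\mu(1)+\mu(3)$ and $\sigma'=\nu(1)+\nu(3)$, which are both positive in this case. Then $\theta\in[M-3\sigma,M]$, and $\lambda$ lies between $\mu(1)/\sigma$ and $\nu(1)/\sigma'$. These two numbers differ by

$$\frac{|(\mu(1)-\nu(1))\,\nu(3)+\nu(1)\,(\nu(3)-\mu(3))|}{\sigma\sigma'}\le\frac{\delta}{\sigma}.$$

This event has probability at most $3\sigma\cdot3\delta/\sigma=9\delta$. In total, the pixels disagree with probability at most $14\delta$. Summing over all terms proves the theorem. ∎
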